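# On the Best Polynomial-Time Policies for Multi-stage Adjustable Robust Convex Packing

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we study adjustable robust convex problems in which rewards and the uncertain consumption of $m$ resources add up over $K$ stages. Bertsimas and Goyal showed that a static solution is within a factor $1+\rho/s$ of optimal, where $s$ and $\rho$ are the symmetry and the translation factor of the convex uncertainty set. For asymmetric sets, static solutions can lose a factor of order $m$. We show that, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, the best worst-case ratio of any polynomial-time policy is $\Theta(\min\{1+\rho/s,\,K,\,\log m\})$. Under the same assumption, the optimal ratio is asymptotically $2$ for symmetric sets and long horizons, $K$ for arbitrary sets and a fixed horizon, and $2\ln m$ for arbitrary sets and long horizons. The first two lower bounds hold for explicit linear programs. The third uses decision sets given by separation routines, and we prove $(1-o(1))\ln m$ for explicit linear programs. In contrast, with such decision sets it is NP-hard to approximate the optimal *value* within $m^{1-\epsilon}$.

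**Keywords** Robust Optimization · Adjustable Robust Policies · Hardness of Approximation

## 1 Introduction

In many planning problems, scarce resources must be committed before the requirements of later activities are known. Adjustable robust optimization, introduced by Ben-Tal et al. [3], lets each decision depend on the parameters observed so far and maximizes the worst-case reward. The resulting problems are intractable in general, so a basic question is how well an efficient policy can do.

Most of what is known concerns *static* solutions, which ignore the observations. For linear covering problems, Bertsimas and Goyal [5] and Bertsimas et al. [8] bound their performance by the geometry of the uncertainty set. Bertsimas and Goyal [6] prove the bound $1+\rho/s$ for multi-stage convex problems with uncertain constraints, with revenue management as the motivating application. This bound is at most $2$ for symmetric sets.

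Without symmetry, static solutions can be poor. Suppose we maximize $\sum_i y_i$ over $y\in[0,m]^m$ subject to $u_iy_i\le1$ for all $i$, where $u$ lies in the probability simplex. The static value is $m$, while the adjustable value is at least $m^2/2$.

Later work treats two-stage linear packing problems. Bertsimas et al. [7] characterize the performance of static solutions. Awasthi et al. [1] give a polylogarithmic guarantee for column-wise and constraint-wise sets. For general sets, they show that the optimal value is hard to approximate within $2^{\log^{1-\epsilon}m}$. El Housni and Goyal [12] show that polynomially many static pieces are not much better than one in the worst case.

These negative results concern either a restricted family of policies or the optimal value. They do not tell us how good an efficient policy can be, because a policy need not know its own worst-case reward. In this paper, we answer that question for problems whose rewards and resource consumption are additive over the stages.

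### 1.1 Models and Notation

The uncertain vector $u=(u_1,\dots,u_K)$ lies in a compact convex set $\mathcal U\subset\mathbb R^p_+$, which need not be a product. In stage $k$ we observe $u_k$ and choose $y_k\in Y_k$. A here-and-now decision corresponds to a constant $u_1$. We consider

$$
\begin{aligned}
z_{AR}=\sup_{y_1(\cdot),\dots,y_K(\cdot)}\ \inf_{u\in\mathcal U}\ &\sum_{k=1}^K f_k\big(y_k(u_1,\dots,u_k)\big)\\
&\sum_{k=1}^K g_{ik}\big(y_k(u_1,\dots,u_k),u_k\big)\le1,\quad\forall u\in\mathcal U,\ i\in[m],
\end{aligned}\tag{1.1}
$$

under the following assumptions.

**(A1)** Each $Y_k$ is compact and convex, and contains $0$.

**(A2)** Each $f_k:Y_k\to\mathbb R_+$ is continuous and concave, with $f_k(0)=0$.

**(A3)** Each $g_{ik}(y,u_k)$ is continuous and nonnegative for $y\in Y_k$ and $u_k\ge0$. It is convex in $y$, concave and nondecreasing in $u_k$, and vanishes at $y=0$.

**(A4)** The sets and functions are given by polynomial-time separation and evaluation routines, with the usual bounds for the ellipsoid method [15].

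As in [6], we count the solution of a convex program built from these data as a polynomial-time operation.

Let $z(u)$ be the optimal value when $u$ is known in advance. The *perfect-information value* is $z_{PI}=\inf_{u\in\mathcal U}z(u)\ge z_{AR}$. A *polynomial-time policy* is an algorithm that computes $y_k$ in polynomial time from the instance and $u_1,\dots,u_k$. It has *ratio* $\beta$ if, for every $u\in\mathcal U$, its decisions are feasible and earn at least $z_{AR}/\beta$.

### 1.2 Applications

Revenue management with uncertain resource requirements is the case

$$
Y_k=[0,1]^{n_k},\qquad f_k(y)=d_k^Ty,\qquad g_{ik}(y,u_k)=\big(B_k(u_k)\,y\big)_i,\tag{1.2}
$$

where $d_k\ge0$ and the entries of $B_k$ are affine in $u_k$ with nonnegative coefficients. If these data and the inequalities defining $\mathcal U$ are listed in the input, we call the instance an *explicit linear program*.

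With bounded decision sets, the production planning, network design, quadratic and semidefinite applications in [6] also have the form (1.1). The general model of [6] further allows constraints that are not additive over the stages. We treat those in Section 6.

## 2 Contributions

The *symmetry* $s$ of $\mathcal U$ is the largest $\alpha$ for which some $u_0\in\mathcal U$ satisfies $u_0+\alpha(u_0-u)\in\mathcal U$ for all $u\in\mathcal U$. For this point $u_0$, the *translation factor* $\rho\le1$ is the least $\alpha\ge0$ with $\mathcal U-(1-\alpha)u_0\subset\mathbb R^p_+$. For $R>1$, define

$$\Phi_K(R)=K\big(1-R^{-1/K}\big).$$

This function is nondecreasing in $K$ and $R$, and concave in $\ln R$. It satisfies

$$
\Big(\frac1K+\frac1{\ln R}\Big)^{-1}\le\Phi_K(R)\le\min\{K,\ln R\},\qquad \Phi_K(R^\theta)\ge\theta\,\Phi_K(R)\quad(0<\theta\le1).\tag{2.1}
$$

Fix an integer $2\le\gamma\le m$ and consider the instances with $\min\{m,1+\rho/s\}\le\gamma$. Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, we show that the best ratio $\beta^*$ of a polynomial-time policy satisfies

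$$
(1-o(1))\Big(\frac1\gamma+\frac1{\Phi_K(m\gamma)}\Big)^{-1}\le\beta^*\le(1+o(1))\min\{\gamma,\Phi_K(m\gamma)\}\tag{2.2}
$$

as $m\to\infty$. Theorems 1 and 2 give the precise quantifiers. The two sides differ by a factor of at most $2+o(1)$, so $\beta^*=\Theta(\min\{\gamma,K,\log m\})$. They agree asymptotically whenever one of $\gamma$ and $\Phi_K(m\gamma)$ is much smaller than the other. Together with Theorem 3, this gives the following optimal ratios, up to factors $1+o(1)$.

| Uncertainty sets | Horizon | Problem (1.1) | Explicit linear programs |
|---|---|---|---|
| symmetric | $K\to\infty$ | $2$ | $2$ |
| arbitrary | $K$ fixed | $K$ | $K$ |
| arbitrary | $K/\ln m\to\infty$ | $2\ln m$ | between $\ln m$ and $2\ln m$ |
| $\ln^{10}m\le\gamma\le m^{o(1)}$ | any | $\Phi_K(m)$ | $\Phi_K(m)$ |

Thus the factor $2$ of [6] for symmetric sets is optimal among all efficient policies, while for arbitrary sets adaptivity reduces a linear loss to a logarithmic one.

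The upper bound adapts online pricing methods [2, 9], with a price update modeled on the one-way trading rule of El-Yaniv et al. [13]. Feng and Niazadeh [14] similarly solve one convex program per batch for matching problems. Our observation is that these methods need only a very rough estimate of $z_{PI}$, which can always be computed.

The main contribution is the lower bound. Online lower bounds do not apply directly, since our policy knows $\mathcal U$ and competes with a policy that has the same information. We show that an efficient policy can be unable to use this information, even when $\mathcal U$ is a product of simplices. Papadimitriou et al. [19] prove hardness against the optimal online policy for stochastic matching, where simulating a policy reveals its value. That link between policies and values fails in our setting.

Section 3 presents the policy. Sections 4 and 5 prove the lower bounds. Section 6 shows that no logarithmic guarantee is possible for the optimal value or for non-additive constraints.

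## 3 A Policy for Multi-stage Adjustable Robust Convex Packing

In this section, we prove the upper bound in (2.2).

**Theorem 1** *Let $m\ge3$ and $\gamma=\min\{m,1+\rho/s\}$. Under Assumptions (A1)–(A4), problem (1.1) has a polynomial-time policy with ratio*

$$\min\Big\{1+\frac\rho s,\ \Big(1+O\Big(\frac{\ln\ln m}{\ln m}\Big)\Big)\Phi_K(m\gamma)\Big\}.$$

*The guarantee holds even with $z_{PI}$ in place of $z_{AR}$.*

The proof uses three lemmas. The first supplies the rough estimate.

**Lemma 1** *In polynomial time, one can compute a number $\kappa\in[1,1+\rho/s]$, a static solution of value at least $z_{PI}/\kappa$, and a number $\lambda$ with $\lambda\le z_{PI}\le\Gamma\lambda$, where $\Gamma=\min\{\kappa,m+1\}$.*

*Proof* The first part is the scaling argument of [6]. Let $\bar u$ be the coordinatewise maximum of $\mathcal U$. Convex programming gives the least $\kappa\ge1$ such that $\bar u\le\kappa u^0$ for some $u^0\in\mathcal U$. The point of symmetry satisfies $u\le(1+\rho/s)u_0$ for all $u\in\mathcal U$ [8], so $\kappa\le1+\rho/s$.

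Let $y^0$ be optimal for the scenario $u^0$. By (A3), for every $u\in\mathcal U$,

$$g_{ik}(y^0_k/\kappa,u_k)\le g_{ik}(y^0_k,\kappa u^0_k)/\kappa\le g_{ik}(y^0_k,u^0_k).$$

Hence $y^0/\kappa$ is always feasible. By (A2) it earns at least $z(u^0)/\kappa$. Therefore $z(u^0)/\kappa\le z_{PI}\le z(u^0)$.

For the second estimate, write $f=\sum_kf_k$ and $\bar g=\sum_{i,k}g_{ik}$, and let

$$\lambda^*=\min_{u\in\mathcal U}\max_y\frac{f(y)}{1+\bar g(y,u)}.$$

For any $y$ and $u$, the decision $y/(1+\bar g(y,u))$ is feasible at $u$. Conversely, every feasible $y$ has $\bar g(y,u)\le m$. Thus $\lambda^*\le z_{PI}\le(m+1)\lambda^*$. Finally, for $\lambda\ge0$, we have $\lambda^*\ge\lambda$ if and only if

$$\min_{u\in\mathcal U}\ \sum_k\max_{y\in Y_k}\Big(f_k(y)-\lambda\sum_ig_{ik}(y,u_k)\Big)\ge\lambda.\tag{3.1}$$

The function being minimized is convex in $u$, so $\lambda^*$ can be found by bisection. We use the better of the two estimates. ■

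If $\lambda=0$, the zero policy is optimal. Otherwise, fix $\epsilon\in(0,1)$ and define a scale, a reward target and initial resource prices by

$$\alpha=\max\{1,\Phi_K(m\Gamma/\epsilon)\},\qquad T=(\Gamma-\epsilon)\lambda/\alpha,\qquad P_{i0}=\epsilon\lambda/m.$$

**The barrier policy.** In stage $k$, compute

$$\hat y_k\in\arg\max_{y\in Y_k}\ \alpha f_k(y)+\sum_iP_{i,k-1}\ln\big(1-\alpha g_{ik}(y,u_k)\big),$$

where the logarithm of a nonpositive number is $-\infty$. Set $a_{ik}=\alpha g_{ik}(\hat y_k,u_k)$ and $P_{ik}=P_{i,k-1}/(1-a_{ik})$. If $\sum_{j\le k}f_j(\hat y_j)\le T$, play $\hat y_k$. Otherwise *stop*: play $\theta\hat y_k$, where $\sum_{j<k}f_j(\hat y_j)+\theta f_k(\hat y_k)=T$, and play $0$ in all later stages.

**Lemma 2** *Let $S_k=f_k(\hat y_k)-\sum_iP_{ik}g_{ik}(\hat y_k,u_k)$. Then $S_k\ge0$, and*

$$f_k(y)-\sum_iP_{ik}g_{ik}(y,u_k)\le S_k\quad\forall y\in Y_k,\tag{3.2}$$

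$$\sum_i(P_{ik}-P_{i,k-1})=\alpha\big(f_k(\hat y_k)-S_k\big).\tag{3.3}$$

*Proof* For small $t\ge0$, the barrier objective at $(1-t)\hat y_k+ty$ is at least

$$\alpha\big((1-t)f_k(\hat y_k)+tf_k(y)\big)+\sum_iP_{i,k-1}\ln\big(1-(1-t)a_{ik}-t\alpha g_{ik}(y,u_k)\big),$$

with equality at $t=0$. The derivative of this expression at $t=0$ is therefore nonpositive, which is (3.2). Taking $y=0$ gives $S_k\ge0$. Equation (3.3) follows from $P_{ik}-P_{i,k-1}=P_{ik}a_{ik}$. ■

**Lemma 3** *For every $u\in\mathcal U$, the barrier policy is feasible and earns at least $(1-\epsilon)z_{PI}/\alpha$.*

*Proof* Let $P'_{ik}=P_{ik}$ until the policy stops. If it stops in stage $k$, set $P'_{ik}=P_{i,k-1}/(1-\theta a_{ik})$ and keep these prices constant afterwards. By convexity in $\theta$, this last increment is at most $\theta(P_{ik}-P_{i,k-1})$. Summing (3.3) gives

$$\sum_iP'_{iK}\le\epsilon\lambda+\alpha T=\Gamma\lambda.$$

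The total consumption of resource $i$ is at most

$$\frac1\alpha\sum_{k=1}^K\Big(1-\frac{P'_{i,k-1}}{P'_{ik}}\Big)\le\frac K\alpha\bigg(1-\Big(\frac{P_{i0}}{P'_{iK}}\Big)^{1/K}\bigg)\le\frac{\Phi_K(m\Gamma/\epsilon)}\alpha\le1,$$

where the first inequality is the arithmetic–geometric mean inequality.

If the policy stops, it earns at least $T\ge(1-\epsilon)\Gamma\lambda/\alpha\ge(1-\epsilon)z_{PI}/\alpha$. Otherwise, let $y^*$ be optimal for $u$. Then

$$
\begin{aligned}
z(u)&\le\sum_kS_k+\sum_{i,k}P_{ik}\,g_{ik}(y^*_k,u_k)\\
&\le\sum_kS_k+\sum_iP_{iK}\\
&\le\epsilon\lambda+\alpha\sum_kf_k(\hat y_k).
\end{aligned}
$$

The first inequality is (3.2). The second holds because prices never decrease and $y^*$ is feasible. The third follows from (3.3) and $\alpha\ge1$. Since $\lambda\le z_{PI}\le z(u)$, the claim follows. ■

*Proof of Theorem 1* Take $\epsilon=1/\ln m$. We have $\Gamma\le2\gamma$ and $\Phi_K(m\gamma)\ge1-1/m$. By (2.1),

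$$\alpha/(1-\epsilon)\le\big(1+O(\ln\ln m/\ln m)\big)\Phi_K(m\gamma).$$

Use the static solution of Lemma 1 if $\kappa\le\alpha/(1-\epsilon)$, and the barrier policy otherwise. ■

### 3.1 Uncertain Objectives and Uncertainty Networks

Lemmas 2 and 3 use $\mathcal U$ only through $\lambda$, so the ratio $(1+o(1))\Phi_K(m^2)$ holds whenever (3.1) can be tested. This covers rewards $f_k(y,u_k)$ that satisfy (A2) in $y$ and are continuous and convex in $u_k$.

It also covers the layered uncertainty networks of [6, 8], in which the adversary follows a path and chooses $u_k$ from a convex set attached to the current node. Here (3.1) is a shortest path problem with one convex minimization per node. The running time is polynomial in the size of the network, whereas the finitely adjustable solutions of [6, 8] use one solution per path.

## 4 Hardness of Computing a Better Policy

In this section, we prove the lower bound in (2.2).

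**Theorem 2** *Assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. Fix $\epsilon\in(0,1)$, a polynomially bounded integer function $K=K(m)\ge1$, and an integer function $\gamma=\gamma(m)$ with $2\le\gamma\le m$. No polynomial-time policy has ratio*

$$(1-\epsilon)\Big(\frac1\gamma+\frac1{\Phi_K(m\gamma)}\Big)^{-1}$$

*for all large $m$ on the instances of (1.1) with $m$ resources, $K$ stages and $1+\rho/s\le\gamma$. This holds even if $\mathcal U$ is a product of simplices, all functions are linear in $y$ and affine in $u$, and each $Y_k$ is a polytope given by a polynomial-time separation routine.*

We start from a random online packing instance in which items disappear over time. We then encode the whole future in the problem data, using Boolean formulas. The optimal policy can read this encoding. An efficient policy that benefits from it would distinguish satisfiable formulas from unsatisfiable ones.

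The encoding uses the following device. Suppose we are given $M$ *items* and some formulas, called *guards*, and that each item is assigned a subset of the guards. An item is *open* if all its guards are unsatisfiable, and *closed* otherwise.

A *gate with gap $G$* is a single stage with its own resources and uncertainty set $V$. Its decision determines a vector $t\in\mathbb R^M_+$ linearly, and the following conditions hold.

**(G1)** For every $v\in V$, every $t\ge0$ that is supported on open items and has $\sum_it_i\le1$ comes from a decision that is feasible at $v$.

**(G2)** There is a point $v\in V$ of polynomial bit length, called a *key*, at which every feasible decision has $\sum_{i\text{ closed}}t_i\le1/G$.

A gate has *order* $\gamma$ if $V$ is a product of probability simplices with at most $\gamma$ vertices each. Any product of such sets has symmetry at least $1/(\gamma-1)$ at its barycenter, and hence $1+\rho/s\le\gamma$. For $\gamma=2$, it is centrally symmetric.

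### 4.1 From Gates to Hard Instances

We need a standard minimax argument, similar to those in [17].

**Lemma 4** *Suppose that, for all large $n$ and all distributions $\mathcal D_1$ on satisfiable and $\mathcal D_0$ on unsatisfiable formulas of length $n$, some $[0,1]$-valued circuit $\ell$ of a fixed polynomial size has $\mathbb E_{\mathcal D_1}\ell-\mathbb E_{\mathcal D_0}\ell\ge1/n$. Then $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

*Proof* By the minimax theorem, some distribution over these circuits has $\mathbb E[\ell(\varphi^1)-\ell(\varphi^0)]\ge1/n$ for every satisfiable $\varphi^1$ and unsatisfiable $\varphi^0$. By Hoeffding's inequality and a union bound, some average of $O(n^3)$ sampled circuits is within $1/(3n)$ of its mean on all formulas of length $n$. A threshold on this average decides satisfiability. ■

A *gate instance* has $K$ stages and $M$ shared resources. Each of its first $\min\{K,\lfloor\ln^2M\rfloor\}$ stages is a gate on $M$ items, whose reward and use of the shared resources are linear in $t$. The other stages are empty, and $\mathcal U$ is the product of the sets of the gates.

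**Lemma 5** *Let $M,K,G$ be polynomially bounded functions of $n$, with $M\to\infty$ and $1\le G\le M$. Suppose that gates with gap $G$ can be built in time polynomial in $n$ for $M$ items and at most $\ln^7M$ guards of length $n$. If, for a fixed $\epsilon\in(0,1)$ and all large $n$, a polynomial-time policy has ratio*

$$\beta=(1-\epsilon)\Big(\frac1G+\frac1{\Phi_K(MG)}\Big)^{-1}$$

*on the resulting gate instances, then $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

*Proof* Write $\Phi=\Phi_K(MG)$. From now on, let $K\le\ln^2M$ denote the number of nonempty stages.

*Parameters.* Call $G$ *large* if $G\ge\ln^5M$, and *small* otherwise. Set $R=MG/\ln^5M$ if $G$ is large, and $R=M/\ln^3M$ if it is small. Define

$$r=\min\{R^{1/K},\ln M\},\quad q=\lceil\ln^4M\rceil,\quad\mu=M(1-1/r),\quad\Lambda=K(1-1/r).$$

Let $C=R\ln^2M$ if $G$ is large, and $C=\mu$ if it is small. Rounding these numbers to rationals with $O(\log M)$ bits affects only the $o(1)$ terms below.

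In both cases $MG/\ln^8M\le R\le MG$. By (2.1), replacing $MG$ by $R$ and truncating the horizon each lose a factor $1-o(1)$ in $\Phi$. So does capping $r$ at $\ln M$. Thus, for large $n$,

$$\Lambda\ge(1-o(1))\Phi,\qquad1-1/r\ge1/(3\ln M),\qquad KC/G\le M\big(\Lambda/G+o(1)\big).\tag{4.1}$$

*The instance.* Fix $\mathcal D_0$ and $\mathcal D_1$ as in Lemma 4. For $k\in[K]$ and $c\in[q]$, independently draw a formula $\varphi_{kc}$ from $\mathcal D_0$ with probability $1/r$, and from $\mathcal D_1$ otherwise. Also draw independent uniform indices $c_k(i)\in[q]$ for $i\in[M]$.

Stage $k$ is a gate with guards $\varphi_{jc}$, $j<k$. Item $i$ is guarded by the formulas $\varphi_{j,c_j(i)}$, $j<k$. The stage earns $C\sum_it_{ki}$ and uses

$$x_{ki}=Ct_{ki}/r^{k-1}$$

units of shared resource $i$. For $k\le K+1$, let $A_k$ be the set of items $i$ such that $\varphi_{j,c_j(i)}$ is unsatisfiable for all $j<k$. For $k\le K$, these are the open items of stage $k$.

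*The optimal policy.* Let $X_k=r^{k-1}|A_k\setminus A_{k+1}|$. In stage $k$, spread a total of $\sum_it_{ki}=\min\{1,X_k/C\}$ evenly over $A_k\setminus A_{k+1}$. By (G1), this is possible whatever $u_k$ is. Each $x_{ki}$ is at most $1$, and different stages use disjoint shared resources. Hence

$$z_{AR}\ge\sum_k\min\{C,X_k\}.$$

We have $\mathbb EX_k=\mu$. Two distinct items receive the same index at a given level with probability $1/q$, independently across levels. Separating diagonal and off-diagonal terms gives

$$\mathbb EX_k^2\le MR+M^2\Big(1+\frac rq\Big)^K\bigg(\Big(1-\frac1r\Big)^2+\frac1q\bigg)=MR+(1+o(1))\mu^2.$$

If $G$ is large, then $R\ge M$ and $\mathbb EX_k^2\le3MR$, and we use $\min\{C,X\}\ge X-X^2/(4C)$. If $G$ is small, then $\operatorname{Var}X_k=o(\mu^2)$, and we use $\min\{\mu,X\}\ge\mu-|X-\mu|$. In both cases $\mathbb E\min\{C,X_k\}\ge(1-o(1))\mu$. Therefore

$$\mathbb Ez_{AR}\ge(1-o(1))\Lambda M.\tag{4.2}$$

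*The efficient policy.* Let each $u_k$ be a key of the $k$th gate, chosen as a fixed function of that gate. Define

$$W_{ki}=r^{k-1}\mathbf 1[i\in A_k],\qquad\ell_{ki}=\sum_{j\le k}x_{ji}\in[0,1],$$

where $x$ now denotes the consumption of the polynomial-time policy. By (G2), closed items earn at most $KC/G$ in total. By summation by parts, item $i$ earns

$$\sum_kW_{ki}x_{ki}=\ell_{Ki}W_{Ki}+\sum_{k<K}\ell_{ki}(W_{ki}-W_{k+1,i})\tag{4.3}$$

while it is open. The first term has expectation at most $\mathbb EW_{Ki}=1$.

For the term with index $k$, condition on all random data except $\varphi=\varphi_{k,c_k(i)}$. This fixes $W_{ki}$ and the keys $u_1,\dots,u_k$, since the first $k$ gates do not involve $\varphi$. The conditional expectation of the term is

$$W_{ki}\,(1-1/r)\,\big(\mathbb E_{\varphi\sim\mathcal D_1}\ell_{ki}-\mathbb E_{\varphi\sim\mathcal D_0}\ell_{ki}\big).\tag{4.4}$$

Moreover, $\varphi\mapsto\ell_{ki}$ is computed by a circuit of a fixed polynomial size. The circuit builds the instance and runs the policy for $k$ stages, with the other data and the $k$ keys hard-wired. It needs no satisfying assignment of $\varphi$.

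Let $\Delta$ be the largest difference of expectations in (4.4) over all $k$, $i$ and conditionings, or $0$ if none is positive. Since $\mathbb EW_{ki}=1$, equations (4.1), (4.3) and (4.4) bound the expected reward by

$$M\big(1+\Lambda\Delta+\Lambda/G+o(1)\big).$$

This reward is at least $\mathbb Ez_{AR}/\beta$. Using (4.2) and dividing by $\Lambda M$, we obtain

$$\Delta\ge\frac{1-o(1)}\beta-\frac{1+o(1)}\Phi-\frac1G\ge\frac\epsilon{2\Phi}\ge\frac\epsilon{4\ln M}\ge\frac1n$$

for large $n$. None of the error terms depends on $\mathcal D_0$ or $\mathcal D_1$, so Lemma 4 applies. ■

### 4.2 Construction of the Gates

Because $V$ is convex, the adversary can mix assignments. A gate must make such mixtures useless against unsatisfiable guards. We achieve this with two coding lemmas. The first is a Johnson-type bound.

**Lemma 6** *Let $\Sigma$ be a finite alphabet, $\gamma\ge2$ an integer and $\theta\in(0,1)$. In time polynomial in $|\Sigma|$, $\gamma$ and $1/\theta$, one can build a product $V$ of simplices with $\gamma$ vertices, and linear functions $p_c:V\to[0,1]$, $c\in\Sigma$, with nonnegative coefficients, such that:*

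*(a) each $p_c$ equals $1$ at some vertex of $V$;*

*(b) for every $v\in V$, at most $\gamma^2/\theta^2$ symbols are heavy, meaning that $p_c(v)>(1+2\theta)/\gamma$.*

*Proof* Identify $\Sigma$ with a subset of $\mathbb Z_P$, for the least prime $P\ge\max\{|\Sigma|,\gamma/\theta\}$. Let $\chi(c)=((ac+b)\bmod P)\bmod\gamma$ for uniform $a,b\in\mathbb Z_P$. These values are pairwise independent, and each equals any given residue with probability at most $(1+\theta)/\gamma$.

Let $V$ have one factor $v_\chi$ for each pair $(a,b)$, and set $p_c(v)=\mathbb E_\chi v_\chi(\chi(c))$. Part (a) is immediate. For the set $H$ of heavy symbols, let $N_z=|\{c\in H:\chi(c)=z\}|$. Then

$$\frac{(1+2\theta)|H|}\gamma\le\mathbb E\max_zN_z\le\frac{(1+\theta)|H|}\gamma+\Big(\sum_z\operatorname{Var}N_z\Big)^{1/2}.$$

Pairwise independence gives $\sum_z\operatorname{Var}N_z\le|H|$, and (b) follows. ■

The second lemma is list recovery for the codes of Parvaresh and Vardy [20], as used by Guruswami et al. [16]. We include the proof for our parameters. The idea of hiding a witness in an efficiently computable function by list decoding is due to Dobzinski and Vondrák [11].

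**Lemma 7** *Let $N,\sigma\ge1$ and $h\ge2$ be integers. Let $Q$ and $1/\theta\ge2$ be powers of two with $2\sigma Nh\le\theta Q$. Put $J=\mathbb F_Q^{\sigma+1}$ and $\tau=\theta Qh^\sigma/2$. There are efficiently computable sets $S_w\subset J$, $w\in\{0,1\}^N$, each containing exactly one point for each value of the first coordinate, with the following property. Given $Z\subset J$ with $|Z|<\tau$, all $w$ with $|S_w\cap Z|\ge\theta Q$ can be listed in time polynomial in $|J|$.*

*Proof* Let $E\in\mathbb F_Q[X]$ be irreducible of degree $N$. Regard $w$ as a polynomial of degree less than $N$, put $w_j=w^{h^j}\bmod E$, and let

$$S_w=\{(x,w_0(x),\dots,w_{\sigma-1}(x)):x\in\mathbb F_Q\}.$$

There are $\tau$ monomials with degree less than $\theta Q/2$ in $X$ and less than $h$ in each of $Y_0,\dots,Y_{\sigma-1}$. Linear algebra gives a nonzero combination $F$ of them that vanishes on $Z$.

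The polynomial $F(X,w_0(X),\dots,w_{\sigma-1}(X))$ has degree less than $\theta Q$. It is therefore zero if $|S_w\cap Z|\ge\theta Q$. This identity persists when we divide $F$ by the largest power of $E$ that divides it. After this division, $F(X,Y,Y^h,\dots,Y^{h^{\sigma-1}})\bmod E$ is a nonzero polynomial in $Y$ over the field $\mathbb F_Q[X]/(E)$. It has degree less than $h^\sigma$ and has $w$ as a root.

We find all roots and test each one. In characteristic two, both $E$ and the roots can be found in deterministic polynomial time [4, 21]. ■

**Lemma 8** *For every $\eta\in(0,1)$ there is an integer $\omega$ with the following property. Suppose the numbers of variables of the guards sum to at most $N$, where $N\ge2$. In time polynomial in $\gamma,N,M$ and the length of the guards, one can build a gate of order $\gamma$ with*

*(a) gap $(1-\eta)\gamma$ and at most $\omega N^2\gamma^4$ resources, or*

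*(b) gap $\gamma^{1-\eta}$ and at most $\gamma$ resources, provided that $\gamma\ge N^\omega$.*

*Its decision set is a polytope with a polynomial-time separation routine.*

*Proof* We use Lemma 7 with parameters chosen below. A string $w\in\{0,1\}^N$ specifies a separate assignment for each guard. Say that $w$ *closes* item $i$ if it satisfies some guard of $i$. For $\xi\in\mathbb R^J_+$, let $\operatorname{low}(\xi)$ be the average of the $\tau$ smallest entries, and define

$$H_i(\xi)=\min\Big\{\operatorname{low}(\xi),\ \min_{w\text{ closes }i}\frac1{(1-\theta)Q}\sum_{e\in S_w}\xi_e\Big\}.$$

This is a minimum of linear functions.

A minimizing linear function can be found in polynomial time. Indeed, $Z=\{e:\xi_e<\operatorname{low}(\xi)\}$ has fewer than $\tau$ elements. Any $w$ whose term is below $\operatorname{low}(\xi)$ has $|S_w\cap Z|>\theta Q$. Lemma 7 lists all such strings, and we check which ones close $i$.

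A decision consists of $\xi_i\in[0,2]^J$ and $0\le t_i\le H_i(\xi_i)$ for each item. The resource constraints are

$$(1-\theta)B_e(v)\sum_i\xi_{ie}\le1,\qquad e\in J.\tag{4.5}$$

We will choose linear functions $B_e$ with nonnegative coefficients, and a number $G_0$, so that:

1. For every $v\in V$, at most $\theta\tau$ indices have $B_e(v)>1$.
2. For every $w$, some $v_w\in V$ has $B_e(v_w)\ge G_0$ for all $e\in S_w$.

For (G1), set $\xi_{ie}=t_i/(1-\theta)$ if $B_e(v)\le1$, and $\xi_{ie}=0$ otherwise. Then (4.5) holds, and $H_i(\xi_i)=\operatorname{low}(\xi_i)\ge t_i$ for each open item.

For (G2), take a string $w$ that satisfies every satisfiable guard. It closes every closed item. At $v_w$, we therefore have

$$\sum_{i\text{ closed}}t_i\le\frac1{(1-\theta)Q}\sum_{e\in S_w}\sum_i\xi_{ie}\le\frac1{(1-\theta)^2G_0}.$$

The gap is thus $(1-\theta)^2G_0$. It remains to choose the parameters.

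**(a)** Take $\sigma=1$ and a constant $\theta$ with $(1-\theta)^2/(1+2\theta)\ge1-\eta$. Let $h=2\gamma^2/\theta^4$, and let $Q$ be the least power of two that is at least $2Nh/\theta$. For each $x\in\mathbb F_Q$, let $v_x$ range over a copy of the set in Lemma 6 with $\Sigma=\mathbb F_Q$. Put $G_0=\gamma/(1+2\theta)$ and $B_{(x,c)}(v)=G_0\,p_c(v_x)$. At most $Q\gamma^2/\theta^2=\theta\tau$ of these exceed $1$. The second property follows from Lemma 6(a). There are $Q^2=O(N^2\gamma^4)$ resources.

**(b)** Take $\theta=1/2$ and $\sigma=\lceil3/\eta\rceil$. Let $Q$ be the largest power of two with $Q^{\sigma+1}\le\gamma$, and let $h=\lfloor Q/(4\sigma N)\rfloor$, which is at least $2$ if $\omega$ is large. Let $V$ be the probability simplex on $J$, and put $B_e(v)=\theta\tau v_e$. The first property is immediate. Taking $v_w$ uniform on $S_w$ gives $G_0=h^\sigma/8$. The gap is

$$\frac{h^\sigma}{32}\ge\frac{\gamma^{\sigma/(\sigma+1)}}{32(16\sigma N)^\sigma}\ge\gamma^{1-\eta}$$

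when $\gamma\ge N^\omega$ and $\omega$ is large enough. There are $|J|\le\gamma$ resources. ■

*Proof of Theorem 2* Fix a small $\eta\in(0,1/8)$ and then a large integer $c$. Let $m=n^c$ and $M=\lfloor m/2\rfloor$. For large $n$, the guards in Lemma 5 have at most $N=n^2$ variables in total.

If $\gamma\le m^\eta$, use Lemma 8(a), which gives $G=(1-\eta)\gamma$. Otherwise, use Lemma 8(b) with order $\min\{\gamma,\lfloor m^{1-\eta}\rfloor\}\ge N^\omega$. This gives $G\ge\gamma^{1-2\eta}$, and in particular $1/G=o(1/\ln m)$. In both cases $1\le G\le M$, and (2.1) yields

$$\frac1G+\frac1{\Phi_K(MG)}\le(1+O(\eta))\Big(\frac1\gamma+\frac1{\Phi_K(m\gamma)}\Big).$$

Each gate has at most $m^{1-\eta}$ resources. A gate instance thus has at most $M+m^{1-\eta}\ln^2M\le m$ resources, and we add unused ones to reach $m$. It also has $1+\rho/s\le\gamma$. If $\eta$ is small enough, a policy with the ratio in the theorem satisfies Lemma 5 with $\epsilon/2$, a contradiction. ■

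## 5 Hardness for Explicit Linear Programs

The decision sets in Section 4 have exponentially many facets. We now give lower bounds for the revenue management model (1.2) itself.

**Theorem 3** *Assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. Fix $\epsilon\in(0,1)$ and a polynomially bounded $K=K(m)\ge1$. On explicit linear programs with $m$ resources and $K$ stages, no polynomial-time policy has, for all large $m$,*

*(a) ratio $(1-\epsilon)(1/\gamma+1/K)^{-1}$ on the instances with $s\ge1/(\gamma-1)$, for a fixed integer $\gamma\ge2$; or*

*(b) ratio $(1-\epsilon)\Phi_K(m)$ on the instances with $1+\rho/s\le\ln^{10}m$.*

We use projection games, as Awasthi et al. [1] do for the optimal value. Such a game has a probability distribution on the edges $(a,b)$ of a bipartite graph, an alphabet $\Sigma$, and a possibly partial map $\pi_{ab}:\Sigma\to\Sigma$ on each edge. Its value is the maximum, over labelings of the vertices, of the probability that $\pi_{ab}$ sends the label of $a$ to the label of $b$.

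For every constant $c$, Dinur and Steurer [10, Corollary 1.4] give a polynomial-time reduction from formulas of length $n$ to projection games. The value is $1$ if the formula is satisfiable, and at most $(\ln n)^{-c}$ otherwise.

**Lemma 9** *Fix $\eta\in(0,1)$. Suppose there are at most $L$ guards of length $n$, where $L,\gamma\le\ln^{11}n$. For large $n$, one can build gates of order $\gamma$, with decision sets and constraints as in (1.2), that have*

*(a) gap $(1-\eta)\gamma/L$, or*

*(b) gap $(1-\eta)\gamma$, provided that $2^L\le\ln n$.*

*The construction takes time polynomial in $n$ and $M$. The number of resources is polynomial in $n$ alone.*

*Proof* Choose $\theta>0$ with $(1-\theta)/(1+3\theta)\ge1-\eta$. Convert each guard $l$ to a game with soundness $\delta\le\theta^4/(L\gamma^3)$. For each right vertex $b$, let $v_{lb}$ range over a copy of the set in Lemma 6. For each left vertex $a$, of probability $\mu_{la}>0$, and each label $c$, define

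$$B_{lac}(v)=\mathbb E_{b\mid a}\,p_{\pi_{ab}(c)}(v_{lb}),$$

where an undefined projection contributes $0$. Call $a$ *bad* at $v$ if $B_{lac}(v)>(1+3\theta)/\gamma$ for some $c$.

Give each bad vertex such a label $c$. It projects to a heavy symbol on more than a $\theta/\gamma$ fraction of the edges at that vertex. Give each right vertex a random heavy symbol, if it has one. By Lemma 6(b), this satisfies in expectation at least a $\theta^3/\gamma^3$ fraction of the edges at each bad vertex. For an unsatisfiable guard, the bad vertices therefore have total probability at most $\delta\gamma^3/\theta^3\le\theta/L$.

For each guard $l$, cut $[0,1]$ into intervals $I_{la}$ of lengths $\mu_{la}$. Let $\nu$ range over the polynomially many intervals of the common refinement. The variables are $t_{i\nu}\in[0,1]$, and $t_i=\sum_\nu t_{i\nu}$. For all $l,a,c$, impose

$$B_{lac}(v)\sum_{i\text{ guarded by }l}\ \sum_{\nu\subseteq I_{la}}t_{i\nu}\le\frac{1+3\theta}{(1-\theta)\gamma}\,\mu_{la}.\tag{5.1}$$

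For (G1), consider an open item $i$. The intervals $\nu$ that avoid all bad vertices of its guards have total length at least $1-\theta$. Spread $t_i$ over them in proportion to length. The double sum in (5.1) is then zero if $l$ is satisfiable or $a$ is bad. Otherwise it is at most $\mu_{la}/(1-\theta)$. Thus (5.1) holds.

For (G2), take a perfect labeling of the game of each satisfiable guard. By Lemma 6(a), we can choose $v$ so that $B_{lac}(v)=1$ whenever $c$ is the label of $a$. Summing (5.1) over $a$ shows that the items guarded by any one satisfiable guard have total at most $1/((1-\eta)\gamma)$. Summing over the guards proves (a).

For (b), first replace the guards by all their nonempty conjunctions, taken on disjoint variables. Assign a conjunction to an item if it contains one of the item's original guards. This does not change which items are open, and there are at most $2^L\le\ln n$ new guards, each of polynomial length. Apply the same construction to them. All closed items now share one satisfiable guard, namely the conjunction of all satisfiable original guards. The final sum over guards is therefore unnecessary. ■

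*Proof of Theorem 3* Let $m=n^c$, with $c$ large enough that $\ln^2m$ gates from Lemma 9 use at most $m/2$ resources. We pad all instances to $m$ resources.

For (a), take $M=\lfloor\ln\ln n\rfloor$. Then $L=\lfloor\ln^7M\rfloor$ satisfies $2^L\le\ln n$ for large $n$, and Lemma 9(b) gives $G=(1-\eta)\gamma$. By (2.1), $1/\Phi_K(MG)\le1/K+o(1)$. Since $\gamma$ is fixed, Lemma 5 proves the claim for small enough $\eta$.

For (b), take $M=\lfloor m/2\rfloor$ and $\gamma=\lfloor\ln^{10}m\rfloor$. Lemma 9(a) gives a gap of at least $G=\ln^2m$. Now $\Phi_K(MG)\ge\Phi_K(m)$ and $1/G=o(1/\Phi_K(m))$, so Lemma 5 again proves the claim. ■

## 6 Optimal Values and Non-additive Constraints

In this section, we show that both the focus on policies and the additivity in (1.1) are needed for a logarithmic guarantee.

**Theorem 4** *Assume $\mathsf P\ne\mathsf{NP}$ and fix $\epsilon\in(0,1)$. Consider two-stage instances with $m$ constraints, $1+\rho/s\le m$, and decision sets given by polynomial-time separation routines.*

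*(a) No polynomial-time algorithm approximates the value $z_{AR}$ of (1.1) within $m^{1-\epsilon}$.*

*(b) Suppose one constraint may have the form $g(x,y)\le0$, where $g$ is nonnegative, jointly convex in the decisions $x,y$ of the two stages, and zero at the origin, as allowed in [6]. Then no polynomial-time algorithm finds a first-stage decision within $m^{1-\epsilon}$ of optimal, even if the recourse is chosen optimally.*

*Proof* Let $\varphi$ be a formula with $n$ variables. We use Lemma 8(b) with $\eta=\epsilon/2$, $N=n^2$ and $\gamma=N^\omega$, and pad to $m=\gamma+1$ constraints. For large $n$, the gap satisfies $G/2>m^{1-\epsilon}$.

**(a)** Let the first stage be empty. Let the second be a gate with one item, guarded by $\varphi$, and reward $t_1$. Then $z_{AR}\ge1$ if $\varphi$ is unsatisfiable, and $z_{AR}\le1/G$ otherwise.

**(b)** We use a pruning argument of the kind in [18]. Let $M=2^D$, where $G\le M<2G$. Suppose we are given disjoint subcubes $Z_i\subseteq\{0,1\}^n$, indexed by $i\in\{0,1\}^D$. For $j\in[D]$ and $c\in\{0,1\}$, let $\varphi_{jc}$ state that an assignment satisfies $\varphi$ and lies in some $Z_i$ with $i_j\ne c$. Guard item $i$ by $\varphi_{j,i_j}$ for all $j$. The guards have $2Dn\le N$ variables in total. Item $i$ is open exactly when no other subcube in the list contains a satisfying assignment.

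The first stage chooses $x\in\mathbb R^M_+$ with $\sum_ix_i\le1$. The second is the gate, with reward $\sum_it_i$ and the additional constraint

$$\sum_i\max\{0,t_i-x_i\}\le0.$$

Suppose exactly one subcube $Z_i$ contains a satisfying assignment. By (G1), putting all first-stage weight on $i$ earns at least $1$. By (G2), any $x$ earns at most $x_i+1/G$ in the worst case. An algorithm with ratio below $G/2$ must therefore return $x_i>1/G\ge1/M$.

Consequently, if any of the $M$ subcubes contains a satisfying assignment, one still does after we discard a subcube with the smallest $x_i$. We now search the assignment tree of $\varphi$ level by level. Whenever $M$ or more subcubes remain, we apply this rule to $M$ of them. The list always has fewer than $2M$ members, and after $n$ levels we test the remaining assignments. This decides satisfiability in polynomial time. ■

## 7 Conclusions

For multi-stage adjustable robust convex packing, we have determined the best ratio of a polynomial-time policy up to a constant factor, assuming $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. The better of two simple policies attains it. The static solution of [6] is asymptotically optimal in the worst case when $1+\rho/s$ is bounded by an integer much smaller than $K$ and $\log m$. When that bound is much larger than $K$ or $\log m$, the barrier policy is asymptotically optimal. The barrier policy solves one convex program per stage and uses the uncertainty set only through a rough estimate of the value. It does not provide an accurate estimate of its own worst-case reward, and Theorem 4 shows that this cannot be expected in general.

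Two constants remain undetermined. The bounds in (2.2) differ by up to a factor of $2$ when $\gamma$ and $\Phi_K(m\gamma)$ are comparable. For explicit linear programs with arbitrary polyhedral uncertainty sets and long horizons, we know only that the coefficient of $\ln m$ lies between $1$ and $2$.
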